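\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\para}[1]{\par\vspace{1ex}\noindent{\bf #1.}}
\newcommand{\qed}{\hspace*{\fill}$\Box$\par}
\newcommand{\Mc}{M\!c}
\newcommand{\Mcn}{M\!c_{norm}}
\newcommand{\Km}{K\!m}
\newcommand{\E}{{\bf E}}
\newcommand{\B}{\{0,1\}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\sc Sequence Prediction based on Halting Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Cover's extension semimeasure $\Mc(x)=\sum_y2^{-K(xy)}$ is the
analogue of Solomonoff's prior $M$ in which only halting programs count.
It is certain that the data will end, so it dominates no measure, and the
usual convergence proof does not apply. It was expected to predict worse
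than monotone complexity. We show that, for every universal machine, the
posterior of $\Mc$ converges in mean in every computable environment, over
any computable horizon. In noisy environments it nevertheless diverges with
probability one. On a computable sequence its total squared error is at
most linear in the complexity of the sequence. The sequences on which $\Mc$
converges are exactly the $K$-trivial ones, some of which are not
computable. For comparison we prove a converse of Solomonoff's theorem: the
unnormalized posterior of $M$ converges to one along a sequence only if the
sequence is computable.
\end{abstract}

\section{Introduction}\label{secIntro}

\para{Prediction from description length}
A predictor sees bits $x_1\ldots x_{t-1}$ from an unknown source $\mu$ and
has to assign probabilities to the next bit. Algorithmic information theory
offers a recipe: choose a complexity measure $\tilde K$, treat
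$2^{-\tilde K}$ as a prior, and condition on the data. For Solomonoff's
prior $M$ the recipe works in every computable environment \cite{Sol78}.
Hutter \cite{Hut03,Hut06} asked whether it works for other complexity
measures. He showed that $m=2^{-\Km}$, where $\Km$ is monotone complexity,
fails to converge for some biased coins, although $m$ is very close to $M$.
With the prefix complexity $K$ the recipe fails even on computable
sequences. He listed further candidates and, with some caution, expected
all of them to do worse than $\Km$.

\para{Halting programs}
One of these candidates is the extension semimeasure $\Mc$ of Cover
\cite{Cov74}. It gives each finite string the weight $2^{-K}$ and adds up
the weights of all extensions of the data. This is the natural universal
prior for an observer who believes that the data are the beginning of a
finite object. Solomonoff \cite{Sol78} compared it with his own prior and
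judged it inferior. His error bound is the expectation of $\ln(\mu/M)$,
which stays bounded, whereas the expectation of $\ln(\mu/\Mc)$ diverges.
The divergence is very slow, so the errors of $\Mc$ vanish on time average.
This leaves open whether the errors themselves vanish, even on the sequence
$000\ldots$ A slow divergence alone is not enough for that \cite{RH06}.

\para{Aim and conclusion}
We determine in which sense $\Mc$ converges and on which sequences it does
so. The bold entries in the table are proved here.
\begin{center}
\begin{tabular}{l|c|c|c}
 & $m$ & $\Mc$ & $M$\\ \hline
dominates every computable $\mu$ & yes & no & yes\\
converges in mean for every computable $\mu$ & no & {\bf yes} & yes\\
converges w.p.1 for every computable $\mu$ & no & {\bf no} & yes\\
exact class of sequences with posterior $\to1$
 & computable & {\bf\boldmath $K$-trivial} & {\bf computable}
\end{tabular}
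\end{center}
Thus $\Mc$ converges in mean where $m$ cannot, contrary to Hutter's
expectation. It does so although it gives probability zero to the
hypothesis that the data go on forever. Solomonoff's verdict on total
squared error turns out to be right for noisy sources. On computable
sequences, however, $\Mc$ obeys a bound of the same order as $M$. The last
row characterizes $K$-triviality, the main lowness notion of algorithmic
randomness, as predictability.

\para{Related work}
What replaces dominance in our proofs is the slow and regular convergence
of the halting probability $\Omega$. It is known that this convergence
cannot be sped up computably \cite{BL17,MT20}, and that an enumerable
Turing degree can speed it up iff it is not $K$-trivial
\cite[Sec.~3.4]{Bar17}. We need a quantitative form of the first fact and
one direction of the second, and we prove both. Lempp, Miller, Ng and
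Turetsky showed that $2^{-K(x)}/M(x)$ tends to zero along every sequence
(see \cite{AK14}). Bauwens and Kuznetsov \cite{BK26} showed that its powers
with exponent above one are summable. Those results are close in spirit to
our Lemma~\ref{lemAmp}, but have the larger function $M$ in the
denominator. The only deep result that we use without proof is that
$K$-trivial sequences are low for $K$ \cite{Nie05}.

\para{Contents}
{\em Section~\ref{secSetup}} fixes notation and states the facts we use.
{\em Section~\ref{secKnown}} recalls what is known about $M$ and $m$, and
{\em Section~\ref{secMc}} defines $\Mc$. The results are stated and
discussed in {\em Section~\ref{secMain}}. {\em Section~\ref{secTails}}
proves an inequality on tails of enumerable series.
{\em Sections~\ref{secPfStoch}--\ref{secPfM}} prove the three theorems, and
{\em Section~\ref{secOpen}} lists some remaining questions.

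\section{Notation and Setup}\label{secSetup}

\para{Strings}
All strings are binary. The length of $x$ is $|x|$, the empty string is
$\epsilon$, and $x\sqsubseteq y$ means that $x$ is a prefix of $y$. We
write $x_{1:n}=x_1\ldots x_n$, $x_{<t}=x_{1:t-1}$ and $\bar b=1-b$.
Infinite sequences are denoted by $\omega$ and $\alpha$. The letters $c,C$
stand for positive constants. They may depend on the machine and on the
environment, but not on strings or times. Terms $O(1)$ that accompany a
program length depend on the machine only.

\para{Semimeasures}
A semimeasure is a function $\rho:\B^*\to[0,1]$ with
$\rho(x)\ge\rho(x0)+\rho(x1)$. It is a measure, or {\em environment}, if
equality holds and $\rho(\epsilon)=1$. For a prefix-free set $S$ let
$\rho(S)=\sum_{y\in S}\rho(y)$. If all members of $S$ extend $x$, then
$\rho(S)\le\rho(x)$. The posterior and the normalized posterior are
\[
 \rho(y|x)=\frac{\rho(xy)}{\rho(x)},\qquad
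 \rho_{norm}(b|x)=\frac{\rho(xb)}{\rho(x0)+\rho(x1)}\ \ge\ \rho(b|x).
\]
A sequence is identified with the measure concentrated on it. We call $\mu$
{\em noisy} if there is an $\eta>0$ with $\mu(b|x)\ge\eta$ for all $x$ and
$b$.

\para{Convergence and losses}
Expectations $\E$ and ``with probability one'' (w.p.1) refer to the true
environment $\mu$. We say that $\rho$ converges in mean, or w.p.1, if
$\sum_b|\rho(b|x_{<t})-\mu(b|x_{<t})|$ tends to zero in that sense. Given a
loss function with values in $[0,1]$, the scheme $\Lambda_\rho$ takes an
action of least $\rho$-expected loss. Its $\mu$-expected loss given
$x_{<t}$ is $l_t^{\Lambda_\rho}$. As noted in \cite{Hut03},
\begin{equation}\label{eqLoss}
 0\ \le\ l_t^{\Lambda_\rho}-l_t^{\Lambda_\mu}
 \ \le\ \sum_b|\rho(b|x_{<t})-\mu(b|x_{<t})| .
\end{equation}
The scheme is {\em self-optimizing} if this difference tends to zero.

\para{Machines}
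We fix a universal machine $U$ with one-way input and output tapes.
Universality means that for each such machine $T$ there is a string $\pi$
such that $U$ on input $\pi p$ behaves as $T$ on input $p$. The length of a
shortest halting program with output $x$ is $K(x)$, and
$k(x)=2^{-K(x)}$. For computable $\mu$ or $\omega$, the length of a
shortest self-delimiting description of an algorithm for it is $K(\mu)$ or
$K(\omega)$. A function is {\em enumerable} if it is lower semicomputable,
and {\em $\alpha$-enumerable} if it is so with oracle $\alpha$.

\para{\boldmath $K$-trivial sequences}
A sequence $\alpha$ is {\em $K$-trivial} if $K(\alpha_{1:n})-K(n)$ is
bounded above. Computable sequences are $K$-trivial, and Solovay showed
that there are others \cite{DHNS03,Nie09}. By a theorem of Hirschfeldt and
Nies \cite{Nie05,Nie09}, $\alpha$ is $K$-trivial iff $K(x)-K^\alpha(x)$ is
bounded above. In particular, every sequence computable from a $K$-trivial
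sequence is $K$-trivial. Together with the coding theorem \cite{LV97} this
gives the following fact.
\begin{itemize}
\item[(CT)] If $\alpha$ is $K$-trivial and $q:\B^*\to[0,\infty)$ is
$\alpha$-enumerable with finite sum, then $q\le C\,k$. If $\sum_xq(x)\le2$
and $q$ is enumerated without oracle by a self-delimiting program of length
$l$, one can take $C=2^{l+O(1)}$.
\end{itemize}
A reader who is interested only in computable environments may take
$\alpha=000\ldots$ throughout. Then (CT) is the ordinary coding theorem.

\section{Predictive Properties of $M$ and $m$}\label{secKnown}

Solomonoff's prior $M(x)$ is the probability that $U$, reading fair coin
flips, writes an output that starts with $x$. The machine need not halt.
The length of a shortest input that causes such an output is $\Km(x)$, and
$m=2^{-\Km}$.

\begin{theorem}[Known properties \cite{Sol78,Hut03}]\label{thKnown}
Both $M$ and $m$ dominate every computable measure up to a constant factor.
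For computable $\mu$,
\[
 \sum_{t=1}^\infty\E\sum_b\big(M(b|x_{<t})-\mu(b|x_{<t})\big)^2
 \ \le\ \ln2\cdot K(\mu)+O(1).
\]
The posterior of $m$ converges on every computable sequence. There is a
computable Bernoulli measure $\mu$ for which its distance from the
posterior of $\mu$ is bounded away from zero at all histories.
\end{theorem}

The bound for $M$ comes from the following inequality, valid for every
positive semimeasure $\rho$ \cite{Sol78,Hut05}:
\begin{equation}\label{eqEntropy}
 D_n(\rho):=\sum_{t=1}^n\E\sum_b\big(\rho(b|x_{<t})-\mu(b|x_{<t})\big)^2
 \ \le\ \E\ln\frac{\mu(x_{1:n})}{\rho(x_{1:n})}.
\end{equation}
The posterior of $m$ is always a power of two. Hence
$m(\omega_t|\omega_{<t})\to1$ iff $\Km(\omega_{1:n})$ is bounded, that is,
iff $\omega$ is computable.

\section{Cover's Extension Semimeasure}\label{secMc}

The extension semimeasure \cite{Cov74,LV97} is
\[
 \Mc(x)\ :=\ \sum_{y\sqsupseteq x}k(y).
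\]
It is a positive enumerable semimeasure. Since $K(xb)\le K(x)+O(1)$, there
is a constant $C_0$ with
\begin{equation}\label{eqSplit}
 \Mc(x)=k(x)+\Mc(x0)+\Mc(x1),\qquad k(x)\le C_0\,\Mc(xb)\quad(b=0,1).
\end{equation}
We use only that $k$ is enumerable, has sum at most one, and equals
$2^{-K}$ up to a constant factor. So all results also hold if $\Mc(x)$ is
defined as the probability that $U$ halts with an output extending $x$.

\para{The remaining mass}
Fix a computable list $(y_s,w_s)_{s\ge0}$ of strings and positive rationals
such that
\[
 k(y)=\sum_{s:\,y_s=y}w_s\qquad\mbox{and}\qquad|y_s|\le s .
\]
To obtain the second condition, begin with an entry for $\epsilon$, and
postpone a long string by splitting the preceding entry into many equal
parts. Put
\[
 \Omega_n=\sum_{s<n}w_s,\qquad\Omega=\sum_sw_s\le1,\qquad
 r_n=\Omega-\Omega_n .
\]
Strings of length at least $n$ do not occur before entry $n$. Therefore
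\begin{equation}\label{eqLevel}
 \sum_{|x|=n}\Mc(x)\ \le\ r_n .
\end{equation}
Also $w_s\le C\,k(0^s)$ by (CT). So $r_n$ equals $\sum_{j\ge n}2^{-K(j)}$
up to a constant factor, whichever list is chosen. As is well known,
$\log(1/r_n)$ tends to infinity more slowly than every unbounded
nondecreasing computable function.

\section{Predictive Properties of $\Mc$}\label{secMain}

We first give a qualitative summary, then the detailed statements, and then
a discussion.

\begin{corollary}[Properties of $\Mc$]\label{corMain}
The semimeasure $\Mc$ dominates no measure. In every computable environment
it converges in mean and is self-optimizing in mean. In general neither
holds w.p.1. For an oracle $\alpha$, $\Mc$ converges in mean in all
$\alpha$-computable environments iff $\alpha$ is $K$-trivial, while $M$
does so iff $\alpha$ is computable.
\end{corollary}

The labels in the next theorem are those of \cite{Hut03}: $(i)$ stands for
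universality, $(vi)$ for convergence, and $(vii)$ for self-optimization.

\begin{theorem}[Probabilistic environments]\label{thStoch}
Let $\alpha$ be $K$-trivial and let $\mu$ be an $\alpha$-computable
measure.
\begin{itemize}
\item[$(i)$] $\Mc(x)\ge c\,r_{|x|}\,\mu(x)$ for all $x$. For computable
$\mu$ one can take $c=2^{-K(\mu)-O(1)}$.
\item[$\neg(i)$] $\Mc$ dominates no measure up to a constant factor.
\item[$(vi)$] For every $\alpha$-computable $h:\mathbb N\to\mathbb N$,
\[
 \E\sum_{|y|=h(n)}\big|\Mc(y|x_{1:n})-\mu(y|x_{1:n})\big|
 \ \longrightarrow\ 0\qquad(n\to\infty).
\]
In particular, $\Mc$ and $\Mcn$ converge in mean.
\item[$\neg(vi)$] If $\mu$ is noisy, then w.p.1
\[
 \limsup_{t\to\infty}\Mc(0|x_{<t})=\limsup_{t\to\infty}\Mc(1|x_{<t})=1 .
\]
Moreover, $D_n(\Mc)$ and $D_n(\Mcn)$ are both $\Theta(\log(1/r_n))$.
\item[$(vii)$] $\E\big[l_t^{\Lambda_{\Mc}}-l_t^{\Lambda_\mu}\big]\to0$ for
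every loss function with values in $[0,1]$.
\item[$\neg(vii)$] For the error loss and the Bernoulli$(2/3)$ measure,
w.p.1 $l_t^{\Lambda_{\Mc}}-l_t^{\Lambda_\mu}=1/3$ for infinitely many $t$.
\end{itemize}
\end{theorem}

\begin{theorem}[The sequences learned by $\Mc$]\label{thDet}
For every sequence $\omega$ the following are equivalent.
\begin{itemize}
\item[$(a)$] $\omega$ is $K$-trivial.
\item[$(b)$] $\sum_t\big(1-\Mc(\omega_t|\omega_{<t})\big)^2<\infty$.
\item[$(c)$] $\Mc(\omega_t|\omega_{<t})\to1$.
\item[$(d)$] $\liminf_t\Mcn(\omega_t|\omega_{<t})>1/2$.
\end{itemize}
If $\omega$ is computable, the sum in $(b)$ is at most $7K(\omega)+O(1)$.
\end{theorem}

\begin{theorem}[Converse of Solomonoff's theorem]\label{thM}
$M(\omega_t|\omega_{<t})\to1$ if and only if $\omega$ is computable.
\end{theorem}

Corollary~\ref{corMain} follows from these theorems and
Theorem~\ref{thKnown}. For the two ``only if'' claims, take $\alpha$ itself
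as the environment.

\para{Explanation and discussion}
For computable $\mu$, items $(i)$ and $\neg(i)$ and the resulting upper
bound on $D_n$ essentially go back to \cite{Sol78}. They allow $\Mc$ a
bounded amount of error each time $r_n$ halves.

Item $\neg(vi)$ shows that in a noisy environment this allowance is used
up, and that normalization does not help. Even when it watches a fair coin,
$\Mc$ is infinitely often almost certain of the next toss. Item $(vi)$
shows that these errors occur at widely scattered random times. At any
given late time the forecast is very probably accurate, also far ahead.
Some restriction on $h$ is needed, since $\sum_{|y|=j}\Mc(y|x)\to0$ as
$j\to\infty$.

In Theorem~\ref{thDet} the off-sequence error
$\Mc(\bar\omega_t|\omega_{<t})$ is at most $1-\Mc(\omega_t|\omega_{<t})$.
So on computable sequences convergence is rapid in the sense of
\cite{Hut03}, both on-sequence and off-sequence, and $\Lambda_{\Mc}$ makes
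at most $28K(\omega)+O(1)$ prediction errors. Linear order is optimal,
because for every predictor some string of length $n$ receives conditional
probability at most $1/2$ at every bit. The square cannot be omitted:
$\Mc(\omega_{1:n})\to0$, so the errors themselves are never summable. The
implication $(d)\Rightarrow(c)$ says that an eventual fixed advantage over
coin tossing already forces perfect prediction in the limit.

Theorems~\ref{thDet} and~\ref{thM} show that $\Mc$ converges on strictly
more sequences than $M$. This comparison concerns the posterior of $M$ as
defined in \cite{Hut03}, without normalization. On a noncomputable
$K$-trivial sequence, $M$ fails by repeatedly expecting the data to stop,
and $M_{norm}$ does converge. Indeed, Lemma~\ref{lemTail}$(a)$ below gives
$M(\omega_{<t}\bar\omega_t)=o(r_t)$, while $M\ge c\,\Mc$ and $(i)$ give
$M(\omega_{1:t})\ge c'r_t$.

\section{Tails of Enumerable Series}\label{secTails}

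In this section $\alpha$ is $K$-trivial. The first lemma says that whenever
a term of an enumerable series is a noticeable part of its tail, all later
tails fall behind $r_n$. The proof constructs another series in which the
later terms are magnified.

\begin{lemma}[Magnification]\label{lemAmp}
Let $(q_n)_{n\ge0}$ be nonnegative and $\alpha$-enumerable, with sum at
most one and with positive tails $\beta_n=\sum_{j\ge n}q_j$. Then for all
$N$,
\[
 \beta_N\prod_{n<N}\Big(1+\frac{q_n^2}{4\beta_n^2}\Big)\ \le\ C\,r_N .
\]
If $q$ is enumerated without oracle by a self-delimiting program of length
$l$, one can take $C=2^{l+O(1)}$.
\end{lemma}

\para{Proof}
For $a,b\ge0$ let $f(a,b)=a+b+ab/(a+b)$, with $f(0,0)=0$. This function is
nondecreasing in both arguments, and
\[
 a+b\le f(a,b)\le2a+b,\qquad
 \frac{\partial f}{\partial b}=1+\frac{a^2}{(a+b)^2}.
\]
For a finitely supported nonnegative sequence $p$, set $\Phi_n(p)=0$ beyond
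the support and $\Phi_n(p)=f(p_n,\Phi_{n+1}(p))$. Then $\Phi_n$ is
nondecreasing in every coordinate of $p$, and by backward induction
\[
 \sum_{j\ge n}p_j\ \le\ \Phi_n(p)\ \le\ 2\sum_{j\ge n}p_j .
\]
Let $q^s$ be $\alpha$-computable nonnegative rational approximations that
increase to $q$, with $q^s_n=0$ for $n\ge s$. The numbers
$\phi_s=\Phi_0(q^s)$ are $\alpha$-computable, nondecreasing, and at most
$2$. Apply (CT) to the function that puts weight $\phi_{s+1}-\phi_s$ on
$0^s$. With (\ref{eqLevel}) this gives
\begin{equation}\label{eqPhi}
 \phi_s-\phi_N\ \le\ C\,\Mc(0^N)\ \le\ C\,r_N\qquad(s\ge N).
\end{equation}

Fix $s\ge N$, and let $p$ be $q^s$ with all coordinates $n\ge N$ set to
zero. Put $\Delta_n=\Phi_n(q^s)-\Phi_n(p)$. Since $p\ge q^N$, we have
$\Delta_0\le\phi_s-\phi_N$. Also $\Delta_N\ge\sum_{j\ge N}q_j^s$. For $n<N$
the two sequences have the same coordinate $q_n^s$, and
$q_n^s+\Phi_{n+1}(q^s)\le2\beta_n$. The formula for $\partial f/\partial b$
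therefore gives
\[
 \Delta_n\ \ge\ \Big(1+\frac{(q_n^s)^2}{4\beta_n^2}\Big)\Delta_{n+1}.
\]
Combine these inequalities with (\ref{eqPhi}) and let $s\to\infty$. \qed

\begin{lemma}[Regularity of $r_n$]\label{lemTail}\hfill
\begin{itemize}
\item[$(a)$] If $(a_n)$ is nonnegative, summable and $\alpha$-enumerable,
then $a_n=o(r_n)$.
\item[$(b)$] If $h:\mathbb N\to\mathbb N$ is $\alpha$-computable, then
$r_{n+h(n)}/r_n\to1$.
\end{itemize}
\end{lemma}

Part $(b)$ is the known fact that $\Omega$ cannot be sped up
\cite{BL17,MT20}, relative to $\alpha$.

\para{Proof}
$(a)$ Apply Lemma~\ref{lemAmp} to $q_n=c(a_n+w_n)$ with a small rational
$c$. Since $\beta_N\ge c\,r_N$, the products are bounded, so
$q_n/\beta_n\to0$. The lemma also gives $\beta_n\le C\,r_n$.

$(b)$ Let $n_0=0$ and $n_{i+1}=1+\max\{n+h(n):n\le n_i\}$. Put
$a_{n_i}=\Omega_{n_{i+1}}-\Omega_{n_i}$, and $a_n=0$ for all other $n$. By
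$(a)$, $r_{n_{i+1}}/r_{n_i}\to1$. If $n_i\le n<n_{i+1}$, then
$1\ge r_{n+h(n)}/r_n\ge r_{n_{i+2}}/r_{n_i}$. \qed

\section{Proof of Theorem \ref{thStoch}}\label{secPfStoch}

\para{\boldmath $(i)$ and $\neg(i)$}
The function $y\mapsto w_{|y|}\mu(y)$ is $\alpha$-enumerable and has sum
$\Omega$. By (CT), $k(y)\ge c\,w_{|y|}\mu(y)$. Summing over
$y\sqsupseteq x$ gives $(i)$. Item $\neg(i)$ follows from (\ref{eqLevel}),
since $r_n\to0$.

\para{\boldmath $(vi)$}
We lay out the list $(y_s,w_s)$ on the interval $[0,\Omega)$ and measure
how well each subinterval fits $\mu$. A prediction error at time $n$ forces
a loss of fit when an interval close to $[\Omega_n,\Omega)$ is cut into
pieces. These losses form a summable enumerable series, so
Lemma~\ref{lemTail} makes them negligible.

\medskip\noindent{\em Step 1: The fit of an interval.}
Give each point $u\in[\Omega_s,\Omega_{s+1})$ the label $y_s$ and the stage
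$s(u)=s$. For an interval $I=[u,v)\subseteq[0,\Omega)$ of length $|I|$, let
$Q_I(x)$ be the Lebesgue measure of the set of points in $I$ whose label
extends $x$. Then $Q_I$ is a semimeasure with $Q_I(\epsilon)=|I|$. Define
\[
 F_n(I)=\sum_{|x|=n}\sqrt{|I|\,\mu(x)\,Q_I(x)} .
\]
The Cauchy--Schwarz inequality gives
\begin{align}
 &0\le F_{n+1}(I)\le F_n(I)\le|I|,\label{eqF1}\\
 &\textstyle F_n(I)\ge\sum_jF_n(I_j)\quad
  \mbox{for disjoint subintervals $I_j$ of $I$},\label{eqF2}\\
 &F_n(J)\le F_n(I)+\sqrt{2|J|(|J|-|I|)}\quad\mbox{for }I\subseteq J.
  \label{eqF3}
\end{align}
For (\ref{eqF3}), note that the nonnegative numbers
\[
 |J|Q_J(x)-|I|Q_I(x)=(|J|-|I|)Q_I(x)+|J|\big(Q_J(x)-Q_I(x)\big)
\]
sum over $|x|=n$ to at most $2|J|(|J|-|I|)$, and use
$\sqrt{a+b}\le\sqrt a+\sqrt b$.

For $I=[u,v)$ put $G(I)=F_{s(u)}(I)$. If $I'$ and $I''$ are the two halves
of $I$, define the {\em defect}
\[
 d(I)=G(I)-G(I')-G(I'').
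\]
It is nonnegative by (\ref{eqF1}) and (\ref{eqF2}).

\medskip\noindent{\em Step 2: Late defects are negligible.}
We use shifted dyadic grids, a standard device in differentiation theory.
For odd $L\ge1$, an {\em $L$-interval of level $j\ge0$} is an interval
$[i2^{-j},(i+L)2^{-j})$ with integer $i\ge0$ and right endpoint less than
$\Omega$. Its halves are the $L$-intervals of level $j+1$ with indices $2i$
and $2i+L$. Since $L$ is odd, all $L$-intervals of level $j+1$ arise in
this way, except for at most $L$ at each end of $[0,\Omega)$. Let $S_j$ be
the sum of $G$ over the finitely many $L$-intervals of level $j$. The
defects of these intervals add up to at most
\[
 S_j-S_{j+1}+2L\cdot L2^{-j-1}.
\]
Summing over $j$ shows that the defects of all $L$-intervals have a finite
sum.

Fix a power of two $N\ge4$, and let $\cal W$ be the family of $L$-intervals
for all odd $L\le2N$. Let $a_s$ be the sum of $d(I)$ over those
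$I\in\cal W$ whose right endpoint lies in $[\Omega_s,\Omega_{s+1})$. These
intervals can be listed from $s$, and their defects are uniformly
$\alpha$-computable. So $(a_s)$ is $\alpha$-enumerable and summable. By
Lemma~\ref{lemTail}$(a)$,
\begin{equation}\label{eqDefect}
 \sup\{d(I):I\in{\cal W}\mbox{ has right endpoint}\ge\Omega_n\}
 \ \le\ \sup_{s\ge n}a_s\ =\ o(r_n).
\end{equation}

\medskip\noindent{\em Step 3: The last interval.}
Let $J=[\Omega_n,\Omega)$ and $n'=n+h(n)$. Choose $\delta=2^{-j}$ with
$N\delta\le r_n<2N\delta$, and choose $i$ with
$i\delta\le\Omega_n<(i+1)\delta$. Let $L$ be the largest odd number with
$(i+L)\delta<\Omega$, and let $W=[i\delta,(i+L)\delta)$. Then
$N-2\le L\le2N$, so $W\in\cal W$. Moreover $|J|-|J\cap W|\le2\delta$ and
$s(i\delta)\le n$. By (\ref{eqF3}), (\ref{eqF2}) and (\ref{eqF1}),
\begin{equation}\label{eqJW}
 F_n(J)\ \le\ F_n(J\cap W)+2\sqrt{r_n\delta}\ \le\ G(W)+2r_n/\sqrt N .
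\end{equation}

Cut $W$ into $N/4$ equal pieces by repeated halving. Their common length
$4L\delta/N$ lies between $2\delta$ and $8\delta$. Fewer than $N$ intervals
are halved. Each of them belongs to $\cal W$ and has its right endpoint
beyond $\Omega_n$. So (\ref{eqDefect}) gives
\[
 G(W)=\sum_{\mbox{\scriptsize pieces }I}G(I)+o(r_n).
\]
By Lemma~\ref{lemTail}$(b)$, $\Omega_{n'}-\Omega_n\le r_n/(2N)<\delta$ for
large $n$. Every piece $I$ other than the first then starts at a point
$u\ge(i+2)\delta>\Omega_{n'}$. It therefore lies in $J$ and satisfies
$G(I)\le F_{n'}(I)$. The first piece has $G(I)\le8\delta$. By (\ref{eqF2}),
\[
 G(W)\ \le\ F_{n'}(J)+8r_n/N+o(r_n).
\]
Combine this with (\ref{eqJW}), let $n\to\infty$, and then let
$N\to\infty$. We obtain
\begin{equation}\label{eqFit}
 F_n(J)-F_{n'}(J)=o(r_n).
\end{equation}

\medskip\noindent{\em Step 4: From fit to prediction.}
If $|x|\ge n$, then $Q_J(x)=\Mc(x)$, because all labels to the left of
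$\Omega_n$ are shorter than $n$. For $|x|=n$ with $\mu(x)>0$ put
\[
 H(x)=1-\sum_{|y|=h(n)}\sqrt{\mu(y|x)\,\Mc(y|x)}\ \ge\ 0 .
\]
Summing over these $x$ and using $(i)$, we get
\[
 F_n(J)-F_{n'}(J)=\sum_x\sqrt{r_n\,\mu(x)\,\Mc(x)}\;H(x)
 \ \ge\ \sqrt c\;r_n\,\E H(x_{1:n}).
\]
Hence $\E H(x_{1:n})\to0$ by (\ref{eqFit}). Since
$\sum_y\big(\sqrt{\mu(y|x)}-\sqrt{\Mc(y|x)}\big)^2\le2H(x)$,
Cauchy--Schwarz gives $\sum_y|\mu(y|x)-\Mc(y|x)|\le2\sqrt{2H(x)}$. Jensen's
inequality now proves the claim for $\Mc$. The claim for $\Mcn$ follows
from
\[
 \sum_b|\Mcn(b|x)-\Mc(b|x)|=1-\sum_b\Mc(b|x)\le\sum_b|\mu(b|x)-\Mc(b|x)| .
\]

\para{\boldmath $\neg(vi)$}
Fix a rational $\eta\in(0,1/2]$ with $\mu(b|x)\ge\eta$ for all $x,b$. The
idea is that $\Mc$ contains many small bets on long runs of zeros, and that
now and then one of them wins.

Choose computable integers $L_s\ge1$ with
$(1-\eta)^{L_s-1}\le2^{-s}w_s$. Let $t_0=0$ and $t_{s+1}=t_s+L_s$, so that
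$t_s\ge s$. The positions in $(t_s,t_{s+1}]$ form {\em block} $s$. For each
$s$ and each $x$ of length $t_s$, put weight $w_s\mu(x)$ on $x0^{L_s}$. By
(CT),
\begin{equation}\label{eqRun}
 \Mc(x0^i)\ \ge\ c\,w_s\,\mu(x)\qquad(|x|=t_s,\ 0\le i\le L_s).
\end{equation}
Let $n^*$ be the least index with $r_{n^*}\le r_n/2$. Call a time $t$
{\em $\eps$-extreme} if $\Mc(x_{<t}1)\le\eps\,\Mc(x_{<t}0)$.

\medskip\noindent{\em Claim. For all $\eps,Z>0$ there is a $\delta>0$ such
that the following holds for all large $n$. If $|z|=n$ and
$\Mc(z)\le Z\,r_n\,\mu(z)$, then, given $z$, with probability at least
$\delta$ there is an $\eps$-extreme time in $(t_n,t_{n^*}]$.}

\medskip
To prove the claim, fix an integer $R\ge8Z/(\eps c\eta^2)$, with $c$ from
(\ref{eqRun}). Put $\theta_j=\eta^{j+1}$ for $1\le j\le R$, so that
$\sum_j\theta_j\le1/2$. Let $n$ be so large that $2^{-n}\le\theta_R$.

Consider $n\le s<n^*$, a string $x\sqsupseteq z$ of length $t_s$, and
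$1\le j\le R$. Let $i$ be least with $\mu(0^i|x)\le\theta_jw_s/r_n$. Then
$i\ge1$, the choice of $L_s$ gives $i\le L_s-1$, and
\begin{equation}\label{eqMark}
 \eta\,\theta_jw_s/r_n\ <\ \mu(0^i|x)\ \le\ \theta_jw_s/r_n .
\end{equation}
Call $x0^i1$ a {\em mark of type $j$} in block $s$. By (\ref{eqMark}),
different types give different $i$. So the marks in one block are pairwise
incomparable. Given $x$, the mark of type $j$ has probability between
$\eta^2\theta_jw_s/r_n$ and $\theta_jw_s/r_n$. Given $z$, the probability
of passing through any mark at all is therefore at most $1/2$.

Let $P_j$ be the set of marks of type $j$ that have no other mark as a
prefix. Each block is reached without an earlier mark with conditional
probability at least $1/2$, and $\sum_{n\le s<n^*}w_s\ge r_n/2$. Hence
\[
 \mu(P_j)\ \ge\ \tfrac14\eta^2\theta_j\,\mu(z).
\]
The sets $P_j$ are disjoint, and their union is a prefix-free set of
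extensions of $z$. So there is a $j$ with $\Mc(P_j)\le Z\,r_n\,\mu(z)/R$.
By (\ref{eqRun}) and (\ref{eqMark}), every $y1\in P_j$ satisfies
$\Mc(y0)\ge c\,r_n\,\mu(y1)/\theta_j$. Consequently, the members $y1$ of
$P_j$ with $\Mc(y1)>\eps\,\Mc(y0)$ have total $\mu$-measure at most
\[
 \frac{\theta_j\,\Mc(P_j)}{\eps\,c\,r_n}\ \le\
 \frac{\theta_jZ\,\mu(z)}{\eps\,c\,R}\ \le\ \tfrac18\eta^2\theta_j\,\mu(z).
\]
All other members of $P_j$ end at an $\eps$-extreme time. This proves the
claim with $\delta=\eta^2\theta_R/8$.

\medskip\noindent{\em Divergence w.p.1.}
Let $Z_n=\Mc(x_{1:n})/(r_n\mu(x_{1:n}))$. By (\ref{eqLevel}),
$\E Z_n\le1$. By Fatou's lemma, $\liminf_nZ_n<\infty$ w.p.1. Fix $\eps$ and
$T$, and let $A$ be the event that some $t>T$ is $\eps$-extreme. The claim
shows that $\limsup_n\mu(A|x_{1:n})>0$ w.p.1. By L\'evy's zero-one law, $A$
holds w.p.1. So w.p.1 there are infinitely many $\eps$-extreme times for
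every rational $\eps>0$. At such a time, (\ref{eqSplit}) gives
$\Mc(0|x_{<t})\ge1/(1+(C_0+1)\eps)$. The same argument applies with $0$ and
$1$ interchanged.

\medskip\noindent{\em Cumulative error.}
The upper bounds follow from (\ref{eqEntropy}) and $(i)$, since the measure
with posteriors $\Mcn$ is at least $\Mc$. For the lower bounds take $Z=2$
and $\eps=\eta/2$. Choose a large $n_1$ and put $n_{i+1}=n_i^*$. By
Markov's inequality and the claim, each interval $(t_{n_i},t_{n_{i+1}}]$
contains an $\eps$-extreme time with probability at least $\delta/2$. At
that time both $\Mc$ and $\Mcn$ give the symbol $1$ probability at most
$\eta/2$. So the interval contributes at least $\delta\eta^2/8$ to the
cumulative expected squared error.

By Lemma~\ref{lemTail}$(b)$, $r_{n_{i+1}}\ge r_{n_i}/4$ and
$r_{t_{n_i}}\ge r_{n_i}/2$ for all $i$, provided that $n_1$ is large. If
$t_{n_i}\le n<t_{n_{i+1}}$, it follows that $r_n\ge4^{-i}r_{n_1}/2$. Thus
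at least $\frac12\log_2(1/r_n)-C$ of the intervals are complete at time
$n$.

\para{\boldmath $(vii)$ and $\neg(vii)$}
Item $(vii)$ follows from $(vi)$ and (\ref{eqLoss}). By $\neg(vi)$, under
the error loss $\Lambda_{\Mc}$ w.p.1 predicts the less likely symbol
infinitely often. Each time its expected loss is $2/3$ instead of $1/3$.
\qed

\section{Proof of Theorem \ref{thDet}}\label{secPfDet}

Write $\beta_n=\Mc(\omega_{1:n})$ and
$e_t=1-\Mc(\omega_t|\omega_{<t})$. The implications
$(b)\Rightarrow(c)\Rightarrow(d)$ are immediate.

\para{\boldmath $(a)\Rightarrow(b)$ and the error bound}
By (\ref{eqSplit}), the numbers
\[
 q_n:=\beta_n-\beta_{n+1}=k(\omega_{1:n})+\Mc(\omega_{1:n}\bar\omega_{n+1})
\]
are $\omega$-enumerable. Their tails are the $\beta_n$, since
$\beta_n\le r_n\to0$. Also $q_n/\beta_n=e_{n+1}$.
Theorem~\ref{thStoch}$(i)$ gives $\beta_N\ge c\,r_N$. So Lemma~\ref{lemAmp}
with $\alpha=\omega$ yields
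\[
 \prod_t(1+e_t^2/4)\ \le\ C/c .
\]
Since $\ln(1+u/4)\ge u/5$ on $[0,1]$, we get $\sum_te_t^2\le5\ln(C/c)$. For
computable $\omega$, both $C$ and $1/c$ are at most $2^{K(\omega)+O(1)}$.
The bound follows from $10\ln2<7$.

\para{\boldmath $(d)\Rightarrow(a)$}
We construct a $K$-trivial enumerable set that computes $\omega$. By $(d)$
there are $\gamma<1$ and $n_0\ge1$ such that for all $t>n_0$,
\begin{equation}\label{eqMargin}
 \Mc(\omega_{<t}\bar\omega_t)\le\gamma\beta_t,\qquad
 \mbox{and hence}\qquad\beta_{t-1}\le(C_0+2)\beta_t
\end{equation}
by (\ref{eqSplit}).

\medskip\noindent{\em Step 1: Guessing $\omega$.}
Let $\Mc^s(x)=\sum\{w_i:i<s,\ y_i\sqsupseteq x\}$, so that
$0\le\Mc(x)-\Mc^s(x)\le r_s$. Let $g^s$ be the infinite sequence that
starts with $\omega_{1:n_0}$ and then always takes the bit with the larger
value of $\Mc^s$, and $0$ in case of a tie. The $g^s$ are uniformly
computable. By (\ref{eqMargin}) they converge bitwise to $\omega$. For
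$n\ge n_0$ let
\[
 \sigma(n)=\min\{s\ge n:\ g^i_{1:n}=\omega_{1:n}\mbox{ for all }i\ge s\}.
\]
This function is nondecreasing and unbounded, and $\sigma(n_0)=n_0$. Apply
(CT) to the function that puts weight $w_s$ on $g^s_{1:s}$ for every $s$.
This gives
\begin{equation}\label{eqGuess}
 \beta_n\ \ge\ c\,r_{\sigma(n)} .
\end{equation}

\medskip\noindent{\em Step 2: Consecutive bits settle at comparable
stages.}
We show that
\begin{equation}\label{eqSettle}
 r_{\sigma(n+1)}\ \ge\ c'\,r_{\sigma(n)}\qquad(n\ge n_0).
\end{equation}
By Lemma~\ref{lemTail}$(b)$, the ratios $r_{s+1}/r_s$ are bounded away from
zero. This settles the case $\sigma(n+1)\le\sigma(n)+1$. Otherwise let
$s=\sigma(n+1)-1>\sigma(n)$. Then $g^s$ is correct on its first $n$ bits
and wrong on the next. By the definition of $g^s$,
\[
 \beta_{n+1}-r_s\ \le\ \Mc^s(\omega_{1:n+1})
 \ \le\ \Mc^s(\omega_{1:n}\bar\omega_{n+1})\ \le\ \gamma\beta_{n+1}.
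\]
So $r_s\ge(1-\gamma)\beta_{n+1}$. Now (\ref{eqSettle}) follows from
(\ref{eqMargin}), (\ref{eqGuess}) and the bound on $r_{s+1}/r_s$.

\medskip\noindent{\em Step 3: An enumerable set that computes $\omega$.}
For $j\ge n_0$ let $n(j)$ be the least $n\le j$ with
$g^{j-1}_{1:n}\ne g^j_{1:n}$, and let $n(j)=j$ if there is none. A
{\em witness against $j$} is an $i\ge j$ with
$g^i_{1:n(j)}\ne g^j_{1:n(j)}$. Call $j$ {\em true} if there is no witness
against it. If $j$ is true, then $j=\sigma(n(j))$. Conversely, if
$j=\sigma(n)$, then $n(j)\le n$, so $j$ is true. Thus the true numbers are
exactly the values of $\sigma$.

Let $B$ be the set of all $j\ge n_0$ that are not true. The $(n-n_0+1)$-st
true number is at least $\sigma(n)$, so $B$ computes $\omega$. Let $B^s$ be
the set of $j\in[n_0,s)$ with a witness $i\le s$. These finite sets are
uniformly computable and increase to $B$.

We claim that $B^s=B\cap[0,s)$ whenever $s$ is true. Let $j\in B$ and
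$j<s$. If $n(j)\le n(s)$, then $g^i_{1:n(j)}$ is constant for $i\ge s$, so
a witness beyond $s$ can be replaced by $s$. If $n(j)>n(s)$, then $n(s)<s$,
so $g^{s-1}$ and $g^s$ differ within their first $n(j)$ bits. In this case
$s-1$ or $s$ is a witness. This proves the claim.

Let $B[j]$ be the characteristic string of $B$ on $\{0,\ldots,j-1\}$, and
define $B^s[j]$ likewise. Let $\tau(j)$ be the least true number that is at
least $j$. By the claim and (\ref{eqSettle}), there is a rational
$\kappa>0$ such that for all $j$,
\begin{equation}\label{eqTau}
 B^s[j]=B[j]\quad\mbox{for }s\ge\tau(j),\qquad\mbox{and}\qquad
 r_{\tau(j)}\ge\kappa\,r_j .
\end{equation}

\medskip\noindent{\em Step 4: $B$ is $K$-trivial.}
This is a cost function argument of a known kind
\cite{DHNS03,Nie09,Bar17}. For $s<s'$ put
\[
 {\rm cost}(s,s')=\sum\{w_j:\ j<s,\ B^s[j]\ne B^{s'}[j]\}.
\]
If $j$ is the least index in this sum, then $s<\tau(j)$. So (\ref{eqTau})
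gives ${\rm cost}(s,s')\le r_j\le r_s/\kappa$. Since
$\Omega_{s'}-\Omega_s\to r_s>0$ as $s'\to\infty$, we can compute stages
$s_0<s_1<\ldots$ with
\[
 {\rm cost}(s_i,s_{i+1})\ \le\ (2/\kappa)(\Omega_{s_{i+1}}-\Omega_{s_i}).
\]
The sets $X_j=\{B^{s_i}[j]:s_i>j\}$ are uniformly enumerable, $X_j$
contains $B[j]$, and
\[
 \sum_jw_j\,\#X_j\ \le\ \Omega+\sum_i{\rm cost}(s_i,s_{i+1})\ <\ \infty .
\]
For every $j$ and every $x\in X_j$, add the weight $w_j$ to the prefix of
$x$ of length $|y_j|$. This prefix exists because $|y_j|\le j$. We obtain
an enumerable function $q$ with finite sum, and
\[
 q(B[n])\ \ge\ \sum_{j:\,|y_j|=n}w_j\ \ge\ k(0^n).
\]
By (CT), $K(B[n])-K(n)$ is bounded above. So $B$ is $K$-trivial. Since $B$
computes $\omega$, so is $\omega$. \qed

\section{Proof of Theorem \ref{thM}}\label{secPfM}

For computable $\omega$, convergence follows from Theorem~\ref{thKnown}.
Now let $\beta_n=M(\omega_{1:n})$, and suppose that
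$\beta_{n+1}/\beta_n\to1$ although $\omega$ is not computable. A sequence
that a machine produces with positive probability is computable
\cite{LMSS56}. Hence $\beta_n\to0$.

On nonempty strings, every enumerable semimeasure $\nu$ is the output
distribution of some machine that reads fair coin flips \cite{ZL70,LV97}.
If $U$ simulates this machine on the inputs that start with $\pi$, then
$M-2^{-|\pi|}\nu$ is the contribution of the other inputs, and it is
nonincreasing along $\omega$. Therefore
\begin{equation}\label{eqSmooth}
 \nu(\omega_{1:n})-\nu(\omega_{1:n+1})
 \ \le\ 2^{|\pi|}(\beta_n-\beta_{n+1})\ =\ o(\beta_n).
\end{equation}
We construct a $\nu$ that violates this. The construction depends on the
mass that leaves $\omega$ through a wrong bit after time $n$,
\[
 E_n=\sum_{t>n}M(\omega_{<t}\bar\omega_t).
\]

\para{\boldmath Case 1: $E_n\le\beta_n/8$ for infinitely many $n$}
For $u>0$ let $[u]$ be the largest integer power of two that is strictly
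less than $u$. Then $u/2\le[u]<u$, and $x\mapsto[M(x)]$ is enumerable.
Define
\[
 \nu(x)=\sup_P\sum_{y\in P}[M(y)],
\]
where $P$ ranges over the finite prefix-free sets of strings
$y\sqsupseteq x$. This is an enumerable semimeasure, and $\nu\le M$. A
prefix-free set contains at most one prefix of $\omega$, so
\[
 [\beta_n]\ \le\ \nu(\omega_{1:n})\ \le\ [\beta_n]+E_n .
\]
Take $n$ with $E_n\le\beta_n/8$ and put $u=[\beta_n]$. Let $n'\ge n$ be the
last index with $\beta_{n'}>u$. Then $\nu(\omega_{1:n'})\ge u$, while
$\nu(\omega_{1:n'+1})\le u/2+E_n\le3u/4$. The difference is at least
$u/4\ge\beta_{n'}/8$. Since $n$ can be arbitrarily large, this contradicts
(\ref{eqSmooth}).

\para{\boldmath Case 2: $E_n>\beta_n/8$ for almost all $n$}
We have $M(\omega_{<t}\bar\omega_t)\le\beta_{t-1}-\beta_t=o(\beta_t)$. So
there is an $n_0$ such that
\begin{equation}\label{eqCase2}
 2M(\omega_{<t}\bar\omega_t)\ <\ E_t\ \le\ \beta_t\qquad(t>n_0).
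\end{equation}
Let $M^s(x)$ be the probability that the output of $U$ after $s$ steps
starts with $x$. These are uniformly computable rational semimeasures that
increase to $M$, and $M^s(\epsilon)=1$. For $s\ge n_0$ let $g^s$ be the
string of length $s$ that starts with $\omega_{1:n_0}$ and then always
takes the bit with the larger value of $M^s$, and $0$ in case of a tie. By
(\ref{eqCase2}), $g^s$ converges bitwise to $\omega$.

We first select guesses whose corrections abandon only a finite total mass.
Put
\[
 V_s=\sum_{t=1}^sM^s(g^s_{<t}\,\bar g^s_t)\ \le\ 1 .
\]
For $s<s'$ let $a(s,s')=0$ if $g^s\sqsubseteq g^{s'}$. Otherwise let
$a(s,s')=M^{s'}(g^s_{1:t})$, where $t$ is the first position at which $g^s$
and $g^{s'}$ differ. We claim that for every $s\ge n_0$,
\begin{equation}\label{eqV}
 V_{s'}\ \ge\ V_s+a(s,s')\qquad\mbox{for all large }s'.
\end{equation}
If $g^s$ is a prefix of $\omega$, then $g^s\sqsubseteq g^{s'}$ for large
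$s'$, and (\ref{eqV}) is clear. Otherwise let $t>n_0$ be the position of
the first wrong bit of $g^s$, and put $q=M(\omega_{<t}\bar\omega_t)$. For
large $s'$ we have $a(s,s')\le q$, and the terms of the two sums compare as
follows.
\begin{itemize}
\item Each term of $V_s$ before position $t$ is at most the corresponding
term of $V_{s'}$.
\item Term $t$ of $V_s$ is $M^s(\omega_{1:t})$. It is at most $q$, because
$g^s$ chose the other bit.
\item The terms of $V_s$ after position $t$ add up to at most
$M^s(\omega_{<t}\bar\omega_t)$, which is at most term $t$ of $V_{s'}$.
\item The terms of $V_{s'}$ after position $t$ add up to more than $2q$, by
(\ref{eqCase2}).
\end{itemize}
Hence $V_{s'}-V_s\ge q$, which proves (\ref{eqV}). By searching we can
therefore compute stages $s_0<s_1<\ldots$ such that the numbers
$a_i=a(s_i,s_{i+1})$ satisfy $a_i\le V_{s_{i+1}}-V_{s_i}$. It follows that
$\sum_ia_i\le1$.

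For $j\ge1$ let $x^{i,j}$ be the longest prefix $x$ of $g^{s_i}$ with
$M^{s_i}(x)>2^{-j}$. Suppose that $a_i\le2^{-j}$. Then
$M^{s_{i+1}}(x^{i,j})>a_i$, so $x^{i,j}$ contains no position at which
$g^{s_i}$ and $g^{s_{i+1}}$ differ. Hence $x^{i,j}\sqsubseteq x^{i+1,j}$.

For fixed $j$, cut the sequence $x^{0,j},x^{1,j},\ldots$ after every $i$
with $a_i>2^{-j}$. This gives $1+N_j$ increasing chains, where
$N_j=\#\{i:a_i>2^{-j}\}$, and
\[
 \sum_{j\ge1}2^{-j}(1+N_j)\ \le\ 1+2\sum_ia_i\ \le\ 3 .
\]
For each chain, the indicator function of the set of prefixes of its
members is a semimeasure. These semimeasures are uniformly enumerable. Give
each chain that belongs to $j$ the weight $2^{-j}/3$, and let $\nu$ be the
weighted sum of all the indicator functions. Then $\nu$ is an enumerable
semimeasure.

Given $j$, let $n$ be the last index with $\beta_n>2^{-j}$. Then
$x^{i,j}=\omega_{1:n}$ for all large $i$. So the last chain for $j$ ends at
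$\omega_{1:n}$, and
\[
 \nu(\omega_{1:n})-\nu(\omega_{1:n+1})\ \ge\ 2^{-j}/3\ \ge\ \beta_{n+1}/3 .
\]
As $j\to\infty$, also $n\to\infty$ and $\beta_{n+1}/\beta_n\to1$. This
contradicts (\ref{eqSmooth}). \qed

\section{Outlook and Open Problems}\label{secOpen}

\para{Speed of convergence in mean}
By Theorem~\ref{thStoch}$(vi)$, the expected error of $\Mc$ exceeds a given
$\eps$ at only finitely many times. For deterministic computable $\mu$,
Theorem~\ref{thDet} bounds their number by $O(K(\mu)/\eps^2)$. Is the
number at most linear in $K(\mu)$ for all computable $\mu$ and fixed
$\eps$? The proof given here does not show this.

\para{Between determinism and noise}
$\Mc$ converges w.p.1 in deterministic computable environments and diverges
w.p.1 in noisy ones. We do not know where the boundary lies among
environments whose noise level tends to zero.

\para{Other universal semimeasures}
The results on $\Mc$ are unaffected if $k$ is changed by a bounded factor,
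as long as it remains enumerable with sum at most one. The proof of
Theorem~\ref{thM} uses more than dominance, namely that $M$ contains every
enumerable semimeasure as a mixture component. We do not know whether the
theorem holds for every enumerable semimeasure that equals $M$ up to a
bounded factor.

\end{document}
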